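\documentclass[11pt]{amsart}
\usepackage[margin=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jy}{\langle y\rangle}
\allowdisplaybreaks

\begin{document}
\title[Weak solutions of the Kuramoto-Sivashinsky equation]{Non-uniqueness and sharp regularity criteria for weak solutions of the Kuramoto-Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

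\begin{abstract}
We study the $2$-D and $3$-D Kuramoto-Sivashinsky equation for gradient velocity fields that are square integrable in space and time. Every smooth initial datum gives rise to such a weak solution which blows up instantaneously at one point, so uniqueness fails. In $2$-D, the singular solutions are continuous in the critical Besov space $B^{-3}_{\infty,\infty}$ and satisfy every scale-invariant Prodi-Serrin condition. Moreover, every smooth time-dependent gradient field is a limit of weak solutions, and global weak solutions exist for arbitrary smooth data. In $3$-D, we construct a self-similar solution with zero initial trace. Together with new regularity criteria, these examples determine exactly which spaces $L^p_tL^q_x$ force smoothness, including all endpoints. They also show that, for weak solutions in $3$-D, regularity can follow from a condition on two velocity components but not on one.
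\end{abstract}
\maketitle

\section{Introduction}
\subsection{Kuramoto-Sivashinsky Equation}
The Kuramoto-Sivashinsky equation describes the competition between a long-wave instability, fourth-order damping and nonlinear transport. It was derived for reaction-diffusion patterns \cite{KT} and for flame fronts \cite{Si}. On $\T^d=\R^d/(2\pi\mathbb Z^d)$, with $d\in\{2,3\}$ and a constant $\lambda\ge0$, its vector form is
\begin{equation}\label{KSE}
\left\{
\begin{aligned}
&\partial_tu+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=0&&\text{in }\T^d\times[0,T],\\
&u(0)=u_0&&\text{in }\T^d.
\end{aligned}
\right.
\end{equation}
In the physical model $u=\nabla\phi$, the nonlinear term equals $\frac12\nabla|u|^2$, and
\begin{equation}\label{scalar}
\partial_t\phi+\tfrac12|\nabla\phi|^2+\lambda\Delta\phi+\Delta^2\phi=0 .
\end{equation}
For $\lambda=0$ the equation is invariant under $u\mapsto\beta^3u(\beta x,\beta^4t)$. Thus $B^{-3}_{\infty,\infty}$ is critical, and so is $L^p_tL^q_x$ when $4/p+d/q=3$.

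The $1$-D problem is globally well-posed \cite{Ta}. In higher dimensions there is a local theory, also for rough data \cite{BBT,ALL}, and there are global results under restrictions on the domain or the data; see \cite{ST,AM} and the recent account in \cite{AMM}. Larios, Rahman and Yamazaki \cite{LRY} proved scale-invariant Prodi-Serrin criteria for the continuation of strong solutions, including criteria on $d-1$ components. Rahman and Verma \cite{RV} obtained criteria in subcritical Besov spaces, such as $u\in L^{8/5}_t\dot B^{-1/2}_{\infty,\infty}$, and singled out the difficulty of reaching $B^{-3}_{\infty,\infty}$. Both papers ask whether one component suffices in $3$-D.

\subsection{Weak Solutions}
The Prodi-Serrin conditions for the Navier-Stokes equations do more than continue strong solutions. They make distributional solutions unique \cite{FJR}. Their sharpness has been studied by convex integration \cite{BV,CL}, and Cheskidov, Dai and Palasek \cite{CDP} have produced instantaneous blow-up from smooth data just outside these classes.

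We settle the corresponding problem for \eqref{scalar}, whose distributional solutions are defined as soon as $u=\nabla\phi\in L^2_{t,x}$. Our results are the following.
\begin{itemize}
\item Weak solutions are not unique for any smooth datum, in $2$-D or in $3$-D (Theorems \ref{2D} and \ref{3D}).
\item In $2$-D, weak solutions approximate every smooth gradient field, and they exist globally for all smooth data (Theorem \ref{dense} and Corollary \ref{global}).
\item The condition $u\in L^p_tL^q_x$ forces smoothness if and only if $4/p+d/q<3$, or $d=3$, $4/p+3/q=3$ and $1<q<\infty$ (Theorem \ref{sharp}). In particular, the whole critical line fails in $2$-D, unlike for Navier-Stokes.
\item In the critical Besov scale, small dyadic norms allow a strong solution to be continued. Summable dyadic norms make a weak solution smooth, and $\ell^1$ cannot be replaced by any $\ell^r$ with $r>1$ (Proposition \ref{strong}, Theorems \ref{besov} and \ref{sharp}).
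\end{itemize}
We know of no earlier example of non-uniqueness for this equation. There are two main difficulties.
\begin{enumerate}
\item \textbf{(Difficulty 1)} The constructions for Navier-Stokes are built from shear flows, which are not gradients. We use instead the monotonicity of $\int\phi$. In $2$-D, a narrow well in the graph of $\phi$ with small mass $m$ obeys $t\,m'\approx m^2/(32\pi)$, and this law has solutions that start from $m=0$.
\item \textbf{(Difficulty 2)} In $3$-D the required profile is not small, and the fourth-order equation has no comparison principle. We obtain it by degree theory, from a weighted identity that is uniform in the similarity exponent.
\end{enumerate}

Several of the ideas have precedents. Non-uniqueness through self-similar solutions with zero trace goes back to Haraux and Weissler \cite{HW}; see \cite{BSW} for second-order viscous Hamilton-Jacobi equations. Branches of higher-order similarity profiles were studied in \cite{GW}, and self-similar Navier-Stokes solutions were glued into the torus in \cite{ABC}. The closest analogue of Theorem \ref{2D} is Torebek's non-uniqueness theorem for the semilinear heat equation at the Fujita exponent \cite{To}, where $L^1$ is likewise critical. Proposition \ref{strong} is modeled on Cheskidov and Shvydkoy \cite{CS}.

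\subsection{Plan for the Paper}
Section \ref{sec2} introduces the spaces, the notion of solution and the similarity variables. Section \ref{sec3} contains the regularity criteria, the singular solutions and the resulting classification. The Appendix collects the local theory and a semigroup estimate.

\section{Preliminaries}\label{sec2}
\subsection{Notations and Spaces}
We write $L^pL^q=L^p(0,T;L^q(\T^d))$ and $\jy=(1+|y|^2)^{1/2}$, and $p'$ is the conjugate exponent. Put $A=\Delta^2+\lambda\Delta$ and $S(t)=e^{-tA}$. For $0<t\le T$ and $1\le a\le b\le\infty$, the usual kernel bounds give
\begin{equation}\label{smooth}
\|\nabla^kS(t)f\|_{L^b}\le Ct^{-\frac k4-\frac d4(\frac1a-\frac1b)}\|f\|_{L^a}.
\end{equation}

\subsection{Besov Spaces}
For $j\ge0$, let $P_j$ be the standard smooth Fourier cutoff, equal to $1$ for $|k|\le2^j$ and to $0$ for $|k|\ge2^{j+1}$. Set $P_{-1}=0$, $\Delta_j=P_j-P_{j-1}$ and $\|f\|_{B^s_{\infty,\infty}}=\sup_j2^{sj}\|\Delta_jf\|_{L^\infty}$. On gradients this norm is equivalent to the homogeneous one. We use Bernstein's inequalities and the bound $\|S(t)\Delta_jf\|_{L^a}\le Ce^{-c2^{4j}t}\|\Delta_jf\|_{L^a}$ for $t\le T$; see \cite{BCD}. For $4/3<p\le\infty$, define
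\begin{equation}\label{eps}
\sigma=3-\frac4p>0,\qquad \eps_j=2^{-\sigma j}\|\Delta_ju\|_{L^pL^\infty},\qquad \eta_l=\sum_{k\le l}2^{\sigma(k-l)}\eps_k .
\end{equation}
The numbers $\eps_j$ are the scale-invariant dyadic norms of $u$, and $\|P_ku\|_{L^pL^\infty}\le2^{\sigma l}\eta_l$ for $k\le l$.

\subsection{The Concepts of Solutions}
Except in Proposition \ref{strong}, all velocity fields are spatial gradients of periodic functions, and all initial data are smooth.

\begin{definition}
A gradient field $u\in L^2L^2$ is a \emph{weak solution} with datum $u_0$ if
\[
\partial_tu+Au+\tfrac12\nabla|u|^2=0
\]
in distributions and $u(t)\to u_0$ in distributions as $t\to0$. A space is a \emph{regularity class} if, for every $T$, each weak solution in it is smooth on $\T^d\times[0,T]$.
\end{definition}

The Fourier coefficients of a weak solution are absolutely continuous on $[0,T]$. Hence $u(t)$ is defined for every $t$, and
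\begin{equation}\label{duhamel}
u(t)=S(t)u_0-\frac12\int_0^t\nabla S(t-s)|u(s)|^2\,ds .
\end{equation}
Choosing the mean of the potential by $\frac d{dt}\int\phi=-\frac12\int|u|^2$ gives a distributional solution of \eqref{scalar}. By Lemma \ref{local}, bounded weak solutions are smooth and unique. In particular, uniqueness holds in every regularity class.

\begin{lemma}
Let $u$ be a weak solution, and put $f_j=\|\Delta_j|u|^2\|_{L^1L^1}$ and $r_j=\|\Delta_ju_0\|_{L^1}$. Then $f_j$ is bounded, $r_j=O(2^{-Nj})$ for all $N$, and for $1\le a,b\le\infty$,
\begin{align}
\|\Delta_ju\|_{L^aL^b}&\le C2^{j(1+d-\frac4a-\frac db)}(f_j+r_j),\label{lin}\\
f_j&\le C\sum_{l\ge j-3}\|\Delta_lu\cdot(P_lu+P_{l-1}u)\|_{L^1L^1}.\label{para}
\end{align}
\end{lemma}
\begin{proof}
The first two claims hold because $|u|^2\in L^1L^1$ and $u_0$ is smooth. Applying $\Delta_j$ to \eqref{duhamel} and using Young's inequality in time gives \eqref{lin} for $b=1$. Bernstein's inequality gives the other cases. Since $P_Nu\to u$ in $L^2L^2$, we have $|u|^2=\sum_l\Delta_lu\cdot(P_lu+P_{l-1}u)$ in $L^1L^1$. The $l$-th term has frequencies at most $2^{l+2}$, which proves \eqref{para}.
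\end{proof}

\subsection{Similarity Variables}
Let $Y$ consist of the continuous functions on $\R^d$ with $\jy^{10}f(y)\to0$ at infinity, normed by $\sup\jy^{10}|f|$. Let $X$ consist of the functions whose derivatives of order at most two lie in $Y$. Let $G_t$ be the kernel of $e^{-t\Delta^2}$ on $\R^d$. Then $G=G_1$ is a Schwartz function with integral one. Set
\[
\cL_\alpha=-\Delta^2+\tfrac14y\cdot\nabla+\alpha,\qquad \cL=\cL_{1/2},\qquad \Pi f=\Big(\int f\Big)G .
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{semi}
The semigroup $e^{s\cL_\alpha}$ is strongly continuous on $Y$ and on $X$. It satisfies $\Pi e^{s\cL_\alpha}=e^{s\cL_\alpha}\Pi=e^{(\alpha-d/4)s}\Pi$ and
\[
\|e^{s\cL_\alpha}(1-\Pi)f\|_X\le C(1+s^{-1/2})e^{(\alpha-\frac{d+1}4)s}\|f\|_Y .
\]
\end{lemma}

Let $\bar u$ be a smooth solution on $\T^d\times[0,\ell]$, where
\begin{equation}\label{short}
\ell\le1,\qquad \ell\,\|\bar u\|_{L^\infty L^\infty}^4\le1 .
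\end{equation}
Fix $\chi\in C_c^\infty((-4,4)^d)$ with $\chi=1$ on $[-2,2]^d$ and $\sum_{n\in\mathbb Z^d}\chi(\cdot+2\pi n)=1$. Write $t=e^\tau$ and $x=t^{1/4}y$. For $W\in X$, put $\widetilde W(y)=\sum_nW(y+2\pi nt^{-1/4})$ and
\[
\cR(\tau,W)=\chi(x)\Big[\tfrac12|\nabla\widetilde W|^2-\lambda t^{1/2}\Delta\widetilde W-t^{3/4}\bar u(x,t)\cdot\nabla\widetilde W\Big]-\tfrac12|\nabla W|^2 ,
\]
with derivatives taken in $y$. We shall solve
\begin{equation}\label{Weq}
\partial_\tau W=\cL W+\tfrac12|\nabla W|^2+\cR(\tau,W),\qquad -\infty<\tau\le\log\ell .
\end{equation}

\begin{lemma}\label{transfer}
We have $\cR(\tau,0)=0$ and, with $C=C(d,\lambda)$,
\begin{equation}\label{Rest}
\|\cR(\tau,W_1)-\cR(\tau,W_2)\|_Y\le Ce^{\tau/2}(1+\|W_1\|_X+\|W_2\|_X)\|W_1-W_2\|_X .
\end{equation}
Let $W$ be a bounded continuous $X$-valued mild solution of \eqref{Weq}. If $d=2$, assume also that $\|W(\tau)\|_X=O(1/|\tau|)$ as $\tau\to-\infty$. Put $\psi(x,t)=t^{-1/2}\widetilde W(y,\tau)$. Then $u=\bar u-\nabla\psi$ is a weak solution on $[0,\ell]$ with datum $\bar u(0)$, and it is smooth for $t>0$. Moreover,
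\begin{align}
\nabla\psi(x,t)&=t^{-3/4}\big(\nabla W(y,\tau)+O(t^{5/2}\|W(\tau)\|_X)\big)&&\text{for }x\in[-\pi,\pi]^d,\label{point}\\
\|\nabla^k\psi(t)\|_{L^q}&\le Ct^{(\frac dq-2-k)/4}\|W(\tau)\|_X&&\text{for }k=0,1,\ 1\le q\le\infty.\label{norms}
\end{align}
\end{lemma}
\begin{proof}
If $x\in[-4,4]^d$ and $n\ne0$, then $|x+2\pi n|\ge c|n|$. There the derivatives of $\widetilde W-W$ of order at most two are bounded by $Ct^{5/2}\|W\|_X$, and $t^{5/2}\le C\jy^{-10}$. Where $\chi\neq1$, we have $|\nabla W|\le Ct^{5/2}\|W\|_X$. Also $t^{3/4}|\bar u|\le t^{1/2}$ by \eqref{short}. These facts give \eqref{Rest}--\eqref{norms}.

Equation \eqref{Weq} says that $\Psi=t^{-1/2}W(y,\tau)$ solves
\[
\partial_t\Psi+\Delta^2\Psi=\chi\big(\tfrac12|\nabla\psi|^2-\lambda\Delta\psi-\bar u\cdot\nabla\psi\big).
\]
Summing over translates gives $\partial_t\psi+A\psi=\frac12|\nabla\psi|^2-\bar u\cdot\nabla\psi$. Hence $u$ solves the equation for $t>0$, and it is smooth there by Lemma \ref{local}. Finally, \eqref{norms} shows that $\|\psi(t)\|_{L^1}\to0$ as $t\to0$ and that $\nabla\psi\in L^2L^2$.
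\end{proof}

We can now state the questions to be answered.
\begin{itemize}
\item \textbf{[Q1.]} Is a weak solution determined by its smooth datum, and does a global one exist?
\item \textbf{[Q2.]} Which Lebesgue spaces and critical Besov spaces are regularity classes?
\item \textbf{[Q3.]} How many components must a regularity criterion involve?
\end{itemize}

\section{Main Results}\label{sec3}
\subsection{The Regularity Results}
\begin{theorem}\label{besov}
Let $4/3<p\le\infty$. A weak solution with $\sum_j\eps_j<\infty$ is smooth. In particular, this holds if $\sum_j2^{-3j}\|\Delta_ju\|_{L^\infty L^\infty}<\infty$, or if $u\in L^pB^s_{\infty,\infty}$ with $s>-3+4/p$.
\end{theorem}
\begin{proof}
By \eqref{lin}, $\|\Delta_lu\|_{L^{p'}L^1}\le C2^{-\sigma l}(f_l+r_l)$. H\"older's inequality in \eqref{para} gives
\[
f_j\le C\sum_{l\ge j-3}\eta_l(f_l+r_l).
\]
The sequence $\eta_l$ is summable. Thus $F_j=\sup_{l\ge j}f_l$ satisfies $F_j\le o(1)F_{j-3}+O(2^{-Nj})$ for every $N$, and so $F_j=O(2^{-Nj})$ for every $N$. By \eqref{lin} with $a=b=\infty$, the solution is bounded, hence smooth.
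\end{proof}

\begin{theorem}\label{crit}
Let $d=3$, $4/p+3/q=3$ and $1<q<\infty$. Every weak solution in $L^pL^q$ is smooth.
\end{theorem}
\begin{proof}
Here $1<p<\infty$. By working on finitely many consecutive intervals, we may assume that $\delta=\|u\|_{L^pL^q}$ is small. For $\theta$ slightly larger than $1/2$, the relations
\[
\frac12=\frac\theta p+\frac{1-\theta}a=\frac\theta q+\frac{1-\theta}b
\]
define $a,b\in(1,\infty)$. Put $\gamma=\theta-\frac12>0$. Then $(1-\theta)(4-\frac4a-\frac3b)=-\gamma$. Interpolating \eqref{lin} with $L^pL^q$ gives $\|\Delta_ju\|_{L^2L^2}=O(2^{-\gamma j})$, and \eqref{para} yields $f_j=O(2^{-\gamma j})$.

For $(a,b)=(p',q')$ the exponent in \eqref{lin} vanishes, so
\[
f_j\le C\delta\sum_{l\ge j-3}(f_l+r_l).
\]
Let $\omega_j=2^{\gamma j}\min(2^{5j},R)$. Then $\sup_j\omega_jf_j<\infty$, and $\omega_j\le C2^{-\gamma(l-j)}\omega_l$ for $l\ge j-3$, uniformly in $R$. Therefore
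\[
\sup_j\omega_jf_j\le C\delta\big(\sup_j\omega_jf_j+\sup_j\omega_jr_j\big).
\]
Taking $C\delta\le1/2$ and letting $R\to\infty$ gives $f_j=O(2^{-5j})$. By \eqref{lin}, $u$ is bounded.
\end{proof}

\begin{theorem}\label{comp}
Let $4/3<p\le\infty$ and $s>-3+\frac4p+\frac{d-2}2$. A weak solution with $u_1,\dots,u_{d-1}\in L^pB^s_{\infty,\infty}$ is smooth.
\end{theorem}
\begin{proof}
Write $s=-\sigma+\delta$. Primes will refer to the first $d-1$ variables and components. By Bernstein's inequality and \eqref{lin},
\[
\|P_l'\Delta_ju\|_{L^pL^\infty}\le C2^{j+(d-1)l}\|\Delta_ju\|_{L^pL^1}\le C2^{\sigma j}2^{(d-1)l-j}.
\]
Since $u$ is a gradient, $(1-P_l')u=\nabla(\Delta')^{-1}\nabla'\cdot(1-P_l')u'$. Hence
\[
\|(1-P_l')\Delta_ju\|_{L^pL^\infty}\le C2^{j-l}\|\Delta_ju'\|_{L^pL^\infty}\le C2^{\sigma j}2^{(1-\delta)j-l}.
\]
For $d=2,3$ the hypothesis allows a number $\theta$ with $\max(0,1-\delta)<\theta<1/(d-1)$. With $l=\lfloor\theta j\rfloor$ we see that $\eps_j$ decays exponentially, and Theorem \ref{besov} applies.
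\end{proof}

For the continuation of strong solutions, smallness can replace summability.

\begin{proposition}\label{strong}
Let $4/3<p\le\infty$. There is $c_0=c_0(p,d,\lambda)>0$ with the following property. Let $u$ be a smooth solution of \eqref{KSE} on $[0,T)$, not necessarily a gradient. If the numbers $\eps_j$, computed on some interval $(T_0,T)$, are finite and $\limsup_j\eps_j\le c_0$, then $u$ extends smoothly past $T$. This applies if $u\in C([0,T];B^{-3}_{\infty,\infty})$, or if $u\in L^pB^{-3+4/p}_{\infty,\infty}$ with $p<\infty$.
\end{proposition}
\begin{proof}
We may assume $T-T_0\le1$. For $T_1<T$, put $a_j=\sup_{[T_0,T_1]}\|\Delta_ju\|_{L^\infty}$. Since
\[
(u\cdot\nabla)u=\sum_l\big(P_lu\cdot\nabla\Delta_lu+\Delta_lu\cdot\nabla P_{l-1}u\big)
\]
and $1+\sigma=4/p'$, Duhamel's formula gives
\[
a_j\le C\|\Delta_ju(T_0)\|_{L^\infty}+C\sum_{l\ge j-3}2^{4(l-j)/p'}\eta_la_l .
\]
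We have $\eta_l\le Cc_0$ for all but finitely many $l$. If $p<\infty$, we remove the exceptions by increasing $T_0$. If $p=\infty$, the exceptional terms are bounded because $a_l\le2^{3l}\eps_l$. Thus
\[
\sup_j2^{5j}a_j\le C_u+Cc_0\sup_j2^{5j}a_j,
\]
with $C_u$ independent of $T_1$. For small $c_0$ the solution is bounded up to $T$, and it extends by \cite[Theorem 3.1]{LRY}. In the two cases listed, the hypothesis holds when $T_0$ is close to $T$.
\end{proof}

\subsection{Non-uniqueness in Two Dimensions}
In this subsection $d=2$. By Plancherel's theorem,
\[
\kappa:=\frac12\int_{\R^2}|\nabla G|^2=\frac1{4\pi}\int_0^\infty r^3e^{-2r^4}dr=\frac1{32\pi}.
\]

\begin{theorem}\label{2D}
There are $b_0$ and $C$, depending only on $\lambda$, with the following property. Let $b\ge b_0$ and $0<\ell\le b^{-4}$, and let $\bar u$ be a smooth solution satisfying \eqref{short}. Then \eqref{Weq} has a solution with
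\begin{equation}\label{profile2}
\Big\|W(\tau)-\frac G{\kappa\rho}\Big\|_X\le C\rho^{-3/2},\qquad \rho=b+\log\frac\ell t .
\end{equation}
The corresponding weak solution $u=\bar u-\nabla\psi$ on $[0,\ell]$ has datum $\bar u(0)$ and satisfies:
\begin{enumerate}
\item[(i)] $t^{3/4}\log(1/t)\|u(t)\|_{L^\infty}\to32\pi\|\nabla G\|_{L^\infty}$ as $t\to0$;
\item[(ii)] $u\in L^pL^q$ whenever $4/p+2/q\ge3$;
\item[(iii)] $u\in C([0,\ell];B^{-3}_{\infty,\infty})$, and for every $p>4/3$ we have $u\in L^pB^{-3+4/p}_{\infty,\infty}$ and $\eps_j=O(1/j)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $W=mG+V$ with $\int V=0$ and $m=(\kappa\rho)^{-1}+n$. Put $N=\frac12|\nabla W|^2+\cR(\tau,W)$. In $2$-D the semigroup $e^{s\cL}$ preserves integrals, so the equation for $m$ is $\partial_\tau m=\int N$. Since $\partial_\tau\rho=-1$, it becomes
\[
\partial_\tau n=\frac2\rho n+H,\qquad H=\kappa n^2+m\int\nabla G\cdot\nabla V+\frac12\int|\nabla V|^2+\int\cR(\tau,W).
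\]
It is therefore enough to solve
\begin{equation}\label{fix}
n(\tau)=-\rho(\tau)^{-2}\int_\tau^{\log\ell}\rho(s)^2H(s)\,ds,\qquad V(\tau)=\int_{-\infty}^\tau e^{(\tau-s)\cL}(1-\Pi)N(s)\,ds .
\end{equation}
We work with continuous pairs $(n,V)$ in the unit ball of the norm $\sup\rho^{3/2}|n|+\sup\rho^{7/4}\|V\|_X$. There $\|W\|_X\le C/\rho$. For $b\ge4$ we also have $e^{\tau/2}\le b^{-2}e^{-(\rho-b)/2}\le\rho^{-2}$. By \eqref{Rest},
\[
|H|\le C\rho^{-11/4},\qquad \|N\|_Y\le C\rho^{-2}.
\]
Differences obey the same bounds, multiplied by the distance between the two pairs. By Lemma \ref{semi}, the right sides of \eqref{fix} are bounded by $C\rho^{-7/4}$ and $C\rho^{-2}$, respectively. So the map defined by \eqref{fix} has size and Lipschitz constant at most $Cb^{-1/4}$. For large $b$ it has a fixed point, and this proves \eqref{profile2}.

Lemma \ref{transfer} now gives the weak solution and (i). It also gives $\|\nabla\psi(t)\|_{L^q}\le C\rho^{-1}t^{-(3-2/q)/4}$. On the critical line $p\ge4/3$, and $\int_0^\ell\rho^{-p}dt/t<\infty$ for $p>1$. This proves (ii). By \eqref{norms} and Bernstein's inequality,
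\[
\|\Delta_j\nabla\psi(t)\|_{L^\infty}\le C\rho^{-1}\min(2^{3j},t^{-3/4}).
\]
Hence $\|\nabla\psi(t)\|_{B^{-\sigma}_{\infty,\infty}}\le C\rho^{-1}t^{-1/p}$, which gives the first two claims of (iii). For large $j$, the times $t\le2^{-2j}$ have $\rho\ge j$ and contribute $O(1/j)$ to $\eps_j$. The remaining times contribute $O(2^{-\sigma j/2})$.
\end{proof}

The singular point can be moved by a translation. From \eqref{point} and \eqref{profile2} we obtain, uniformly in $\bar u$ and $\ell$,
\begin{equation}\label{mass}
\frac12\int_0^\ell\|\nabla\psi\|_{L^2}^2\,dt=\big(1+O(b^{-1/2})\big)\int_b^\infty\frac{d\rho}{\kappa\rho^2}=\frac{1+O(b^{-1/2})}{\kappa b}.
\end{equation}
Thus each singularity acts on \eqref{scalar} like a point force of prescribed small strength. We now use many of them to imitate an arbitrary force.

\begin{theorem}\label{dense}
Let $v$ be any smooth gradient field on $\T^2\times[0,T]$. There are weak solutions $u^M$ on $[0,T]$ with datum $v(0)$ such that, as $M\to\infty$,
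\[
u^M\to v\quad\text{in }C([0,T];B^{-3}_{\infty,\infty})\ \text{ and in }L^pL^2\text{ for every }p<2 .
\]
Each $u^M$ is smooth away from finitely many times, and $u^M(t)\in C^\infty(\T^2)$ for every $t$.
\end{theorem}
\begin{proof}
Write $\partial_tv+Av+\frac12\nabla|v|^2=-\nabla F$. After adding a function of $t$, we may assume that $F>0$ and that $\int F\,dx=\Lambda$ is constant. Let $h=T/M$ and $t_i=ih$. Choose points $x_i$, depending on $M$, such that
\begin{equation}\label{equi}
\Lambda h\sum_{i<M}\delta_{(x_i,t_i)}\rightharpoonup F\,dx\,dt .
\end{equation}
Such points exist by the law of large numbers, applied to independent points with densities $F(\cdot,t_i)/\Lambda$. Below, constants may depend on $v$ and $T$, and $o(1)$ refers to $h\to0$, uniformly in $i$ and $t$.

\emph{Step 1: Construction.} Put
\[
b=(\kappa\Lambda h)^{-1},\qquad \ell=h^5,\qquad I_i=[t_i,t_i+\ell],\qquad J_i=[t_i+\ell,t_{i+1}].
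\]
Start from $u(0)=v(0)$. Given $u(t_i)$, let $\bar u_i$ be the smooth solution with this datum. On $I_i$, let $u=\bar u_i-\nabla\psi_i$ be the solution of Theorem \ref{2D} centered at $(x_i,t_i)$. On $J_i$, continue $u$ as a smooth solution. Set $w=v-u$ and $g=\|w\|_{L^2}$. We show by induction and continuity that this is possible and that
\begin{equation}\label{boot}
g(t)\le1+h^{3/4}(t-t_i)^{-1/2}\qquad\text{for }t\in J_i .
\end{equation}

Suppose that \eqref{boot} holds before $t_i$. Lemma \ref{local} gives $\|u(t_i)\|_{L^\infty}\le Ch^{-1/4}$, and shows that $\bar u_i$ exists on $I_i$ with a bound of the same order. So Theorem \ref{2D} applies for small $h$, and $w=\nabla\psi_i+O(h^{-1/4})$ on $I_i$. By \eqref{mass}, the measure $\mu_i=\frac12|w|^2\mathbf 1_{I_i}\,dx\,dt$ has mass $\Lambda h(1+o(1))$. By \eqref{point} and $\ell^{1/4}=o(h)$, all but $o(h)$ of this mass lies within distance $h$ of $x_i$. On the second half of $I_i$ we have $g\le Ch\ell^{-1/2}$. Hence \eqref{boot} holds strictly at $t_i+\ell$. Treating the two halves of $I_i$ separately, we also get
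\begin{equation}\label{window}
\int_{I_i}(t-s)^{-1/2}g(s)^2ds\le Ch(t-t_i)^{-1/2}\qquad\text{for }t\ge t_i+\ell .
\end{equation}
By Lemma \ref{local}, $u$ cannot blow up in $J_i$ while \eqref{boot} holds. It remains to improve \eqref{boot}.

\emph{Step 2: The bootstrap.} Assume \eqref{boot} up to a time $t\in J_i$. We have
\begin{equation}\label{weq}
w(t)=\int_0^t\nabla S(t-s)\big(\tfrac12|w|^2-v\cdot w-F\big)ds,\qquad \|\nabla S(t)\|_{L^1\to L^2}\le Ct^{-1/2}.
\end{equation}
We shall use the elementary bound
\begin{equation}\label{sum}
h\sum_{k\le i,\ t-t_k\le r}(t-t_k)^{-1/2}\le C\sqrt r+h(t-t_i)^{-1/2}.
\end{equation}

First consider the contribution of $\sum_{k\le i}\mu_k-F$ to \eqref{weq}. Fix $r>0$, and use a continuous cutoff to split the kernel into parts supported in $t-s\ge r$ and in $t-s\le2r$. The first parts form a bounded equicontinuous family of test functions. Their contribution tends to zero uniformly, by \eqref{equi} and Step 1. By \eqref{window} and \eqref{sum}, the second parts contribute at most $C\sqrt r+Ch(t-t_i)^{-1/2}$ in $L^2$, once $\ell\le r$. Since $r$ is arbitrary, the total is at most
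\[
a(t):=o(1)+Ch(t-t_i)^{-1/2}.
\]

On $I_k$ we use $g\le h^{-1}+hg^2$ and \eqref{window}. They show that $v\cdot w$ contributes at most $Ch^2(t-t_k)^{-1/2}$. On $J_k$, \eqref{boot} gives $g(s)^2\le g(s)+2h^{5/4}(s-t_k)^{-1}$, and
\[
\int_{J_k\cap[0,t]}(t-s)^{-1/2}(s-t_k)^{-1}ds\le C\log(1/h)\,(t-t_k)^{-1/2}.
\]
We sum over $k$ by \eqref{sum} and enlarge $a$. With $J=\bigcup_kJ_k$, the result is
\[
g(t)\le a(t)+C\int_{J\cap[0,t]}(t-s)^{-1/2}g(s)\,ds .
\]
The convolution of $a\mathbf 1_J$ with $t^{-1/2}$ is $o(1)$. The singular Gr\"onwall inequality (Lemma \ref{gron}) yields
\begin{equation}\label{better}
g(t)\le o(1)+Ch(t-t_i)^{-1/2}\qquad\text{for }t\in J_i .
\end{equation}
For small $h$ this strictly improves \eqref{boot}. So the construction reaches $T$, and the pieces form a weak solution $u^M$.

\emph{Step 3: Convergence.} By \eqref{better}, $\|g\|_{L^2(J)}\to0$. The complement of $J$ has measure $M\ell\to0$, and $g$ is bounded in $L^2$ there. This proves convergence in $L^pL^2$ for $p<2$. Next, $\int_{t_i}^{t_{i+1}}g^2\le Ch$. By \eqref{weq} and Bernstein's inequality,
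\[
2^{-3j}\|\Delta_jw(t)\|_{L^\infty}\le C\int_0^te^{-c2^{4j}(t-s)}(1+g^2)\,ds\le C(2^{-4j}+h).
\]
For each fixed $j$, $\Delta_jw\to0$ uniformly, because $g(t_i)=o(1)$ and $\|\partial_t\Delta_jw\|_{L^\infty}\le C_j(1+g^2)$. These two facts give convergence in $C([0,T];B^{-3}_{\infty,\infty})$.
\end{proof}

\begin{corollary}\label{global}
For every $\lambda\ge0$, every smooth gradient datum on $\T^2$ has infinitely many global weak solutions, each smooth away from a discrete set of times.
\end{corollary}
\begin{proof}
Apply Theorem \ref{dense} on $[0,1]$ to any $v$ with $v(0)=u_0$. Varying $v$ gives infinitely many solutions. Continue each of them on $[n,n+1]$ by applying the theorem to $v\equiv u(n)$.
\end{proof}

\subsection{Non-uniqueness in Three Dimensions}
In this subsection $d=3$.

\begin{proposition}\label{VSS}
There is a nonzero radial $\Phi\in X$ with $\cL\Phi+\frac12|\nabla\Phi|^2=0$. Consequently, $\phi=-t^{-1/2}\Phi(x/t^{1/4})$ solves \eqref{scalar} on $\R^3$ with $\lambda=0$, and $\|\phi(t)\|_{L^1}\to0$ as $t\to0$.
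\end{proposition}
\begin{proof}
For $\frac12\le\alpha\le\frac34$, consider radial solutions of
\begin{equation}\label{prof}
\cL_\alpha\Phi+\tfrac12|\nabla\Phi|^2=0 .
\end{equation}
By Lemma \ref{semi}, the operator
\[
K_\alpha=(\Pi-\cL_\alpha)^{-1}=\big(\tfrac74-\alpha\big)^{-1}\Pi+\int_0^\infty e^{s\cL_\alpha}(1-\Pi)\,ds
\]
is bounded from $Y$ to $X$ and is norm continuous in $\alpha$. Equation \eqref{prof} is the fixed point problem for
\[
\mathcal F_\alpha(\Phi)=K_\alpha\big(\Pi\Phi+\tfrac12|\nabla\Phi|^2\big)
\]
on the radial subspace of $X$. On bounded subsets of $X$, the functions $|\nabla\Phi|^2$ are equicontinuous and $O(\jy^{-20})$, hence precompact in $Y$. Thus $\mathcal F_\alpha$ is a compact homotopy. We first bound its fixed points uniformly in $\alpha$.

\emph{Step 1: A weighted identity.} Put $\beta=3-4\alpha\in[0,1]$ and
\[
Z=\frac y{(1+|y|^4)^{\beta/4}},\qquad \zeta=\nabla\cdot Z=\frac1{(1+|y|^4)^{\beta/4}}\Big(4\alpha+\frac\beta{1+|y|^4}\Big)\ge\frac2{\jy}.
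\]
The decay of $\Phi$ allows us to test \eqref{prof} with $\zeta$. This gives
\[
\frac12\int\zeta|\nabla\Phi|^2=\int\nabla\Phi\cdot\Big(-\nabla\Delta\zeta-\frac14\zeta y+\alpha Z\Big)=-\int\nabla\Phi\cdot\Big(\nabla\Delta\zeta+\frac{\beta Z}{4(1+|y|^4)}\Big).
\]
The last vector field is $O(\jy^{-3})$, and $\jy^{-5}$ is integrable on $\R^3$. By the Cauchy-Schwarz inequality, $\int\jy^{-1}|\nabla\Phi|^2\le C$. For large $|y|$, the ball $B_1(y)$ has $c|y|^2$ disjoint rotated copies. Radial symmetry therefore gives
\begin{equation}\label{ul}
\int_{B_1(y)}|\nabla\Phi|^2\le C\jy^{-1}.
\end{equation}

\emph{Step 2: The bound in $X$.} The field $z(x,t)=t^{-\alpha-1/4}(\nabla\Phi)(x/t^{1/4})$ solves
\[
\partial_tz+\Delta^2z=\tfrac12t^{\alpha-1/2}\nabla|z|^2 .
\]
Let $\|f\|_{L^a_{\rm ul}}=\sup_x\|f\|_{L^a(B_1(x))}$. Since $G$ is a Schwartz function, \eqref{smooth} holds for $e^{-t\Delta^2}$ in these norms when $t\le1$. By \eqref{ul}, $z$ is uniformly bounded in $L^2_{\rm ul}$ for $\frac14\le t\le1$. Duhamel's formula, with the integrable kernel $(t-s)^{-13/16}$, bounds $z$ in $L^4_{\rm ul}$ for $\frac12\le t\le1$. A second application, with the kernel $(t-s)^{-7/8}$, bounds $z(1)=\nabla\Phi$ in $W^{1,\infty}$. Combining this Lipschitz bound with \eqref{ul}, we find $|\nabla\Phi(y)|\le C\jy^{-1/5}$.

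Now use $\int\Phi=-\frac13\int y\cdot\nabla\Phi$ and split space at $|y|=R$. We obtain
\[
\|\Phi\|_X\le C\Big|\int\Phi\Big|+C\big\||\nabla\Phi|^2\big\|_Y\le C_R+CR^{-1/5}\|\Phi\|_X .
\]
A large fixed $R$ gives $\|\Phi\|_X\le C$.

\emph{Step 3: The degree.} On a large ball, the Leray-Schauder degree of $I-\mathcal F_\alpha$ at $0$ is independent of $\alpha$; see \cite{De}. At $\alpha=\frac34$,
\[
\int\big(\Phi-\mathcal F_{3/4}(\Phi)\big)=-\frac12\int|\nabla\Phi|^2\le0 .
\]
So $I-\mathcal F_{3/4}$ omits the values $\delta G$ for all $\delta>0$, and the degree is zero. At $\alpha=\frac12$ we have $D\mathcal F_{1/2}(0)=\frac45\Pi$, so $0$ is an isolated fixed point of index one. Hence $\mathcal F_{1/2}$ has a nonzero fixed point.
\end{proof}

\begin{theorem}\label{3D}
For every smooth gradient datum on $\T^3$, there are $\ell>0$ and a weak solution $u$ on $[0,\ell]$, smooth for $t>0$, such that
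\[
\lim_{t\to0}t^{3/4}\|u(t)\|_{L^\infty}=\|\nabla\Phi\|_{L^\infty}>0,\qquad \|u(t)\|_{L^q}\le Ct^{-\frac34(1-\frac1q)}\quad(1\le q\le\infty).
\]
\end{theorem}
\begin{proof}
Let $\bar u$ be the smooth solution with this datum, and take $\ell$ small enough for \eqref{short}. With $W=\Phi+V$, equation \eqref{Weq} becomes
\[
\partial_\tau V=(\cL+B)V+N,\qquad BV=\nabla\Phi\cdot\nabla V,\qquad N=\tfrac12|\nabla V|^2+\cR(\tau,\Phi+V).
\]
The operator $B:X\to Y$ is compact. By Lemma \ref{semi}, the equation
\[
U(s)=e^{s\cL}+\int_0^se^{(s-r)\cL}BU(r)\,dr
\]
defines a strongly continuous semigroup on $Y$, with $\|U(s)\|_{Y\to X}\le Cs^{-1/2}$ for $s\le1$. The difference $U(1)-e^{\cL}$ is compact. Indeed, the integral over $r<\delta$ has norm $O(\sqrt\delta)$, while for $r\ge\delta$ the integrand maps the unit ball into a fixed compact set.

The spectral radius of $e^{\cL}$ is at most $e^{-1/4}$. So the spectrum of $U(1)$ in $|z|\ge1$ consists of finitely many eigenvalues of finite multiplicity. Choose $\gamma\in(0,\frac12)$ such that none lies on $|z|=e^\gamma$. Let $Q_+$ and $Q_-$ be the spectral projections for the exterior and the interior of this circle. The range of $Q_+$ is a finite-dimensional subspace of $X$, on which $U$ extends to a group. For some $\delta>0$ and all $s>0$,
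\[
\|U(s)Q_-\|_{Y\to X}\le C(1+s^{-1/2})e^{(\gamma-\delta)s},\qquad \|U(-s)Q_+\|_{Y\to X}\le Ce^{-(\gamma+\delta)s}.
\]
We solve
\[
V(\tau)=\int_{-\infty}^\tau U(\tau-s)Q_-N(s)\,ds-\int_\tau^{\log\ell}U(\tau-s)Q_+N(s)\,ds
\]
in the unit ball of the norm $\sup e^{-\gamma\tau}\|V(\tau)\|_X$. The right side has norm at most $C\sup e^{-\gamma\tau}\|N\|_Y$. By \eqref{Rest}, this is at most $C(\ell^\gamma+\ell^{1/2-\gamma})$, and the Lipschitz constant is at most $C\ell^\gamma$. For small $\ell$ there is a fixed point, and Lemma \ref{transfer} completes the proof.
\end{proof}

\begin{remark}
Theorems \ref{2D} and \ref{3D} answer the first part of Q1 in the negative. Corollary \ref{global} answers the second part affirmatively in $2$-D. There is no such non-uniqueness in $1$-D, where \eqref{lin} gives $\eps_j\le C2^{-j}$ and the proof of Theorem \ref{besov} applies to every weak solution.
\end{remark}

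\subsection{Sharpness of the Criteria}
We can now answer Q2 and Q3.

\begin{theorem}\label{sharp}
Let $d\in\{2,3\}$ and $1\le p,q\le\infty$.
\begin{enumerate}
\item[(i)] $L^pL^q$ is a regularity class if and only if
\[
\frac4p+\frac dq<3,\qquad\text{or}\qquad d=3,\quad\frac4p+\frac3q=3,\quad1<q<\infty .
\]
\item[(ii)] For $p>4/3$, $L^pB^s_{\infty,\infty}$ is a regularity class if and only if $s>-3+4/p$. For $1\le r\le\infty$, the condition $(\eps_j)\in\ell^r$ defines a regularity class if and only if $r=1$. The space $C([0,T];B^{-3}_{\infty,\infty})$ is not a regularity class.
\item[(iii)] For $d=2$ and $p>4/3$, the condition $u_1\in L^pB^s_{\infty,\infty}$ forces smoothness if and only if $s>-3+4/p$. For $d=3$, even the condition $u_3\equiv0$ does not force smoothness.
\end{enumerate}
In every negative case, uniqueness fails in the same class.
\end{theorem}
\begin{proof}
If $4/p+d/q<3$, then $p>4/3$, and Bernstein's inequality gives $\eps_j\le C2^{j(4/p+d/q-3)}$. So all positive statements follow from Theorems \ref{besov}, \ref{crit} and \ref{comp}.

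For $d=2$, Theorem \ref{2D} gives all negative statements. Extend its solution to $\T^3$ as $(u_1,u_2,0)$, independent of $x_3$. This gives the negative statements of (ii) and (iii) for $d=3$, and the endpoint $(p,q)=(\frac43,\infty)$ of (i). The solution of Theorem \ref{3D} lies in $L^pL^q$ whenever $4/p+3/q>3$, and also in $L^\infty L^1$. These are the remaining cases. Each example shares its datum with a smooth solution $\bar u$ of the same class.
\end{proof}

\begin{remark}
The singularities constructed here appear from the right in time, and $\|u(t)\|_{L^2}$ is unbounded near them. They do not contradict the continuation criteria of \cite{LRY,RV} or Proposition \ref{strong}. We do not decide whether a strong solution can blow up in finite time. Likewise, our negative answer to the one-component question concerns weak solutions, and its version for strong solutions is not settled here.
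\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{semi}]
Rescaling the biharmonic heat flow gives
\[
e^{s\cL_\alpha}f=e^{(\alpha-d/4)s}\,G_{1-e^{-s}}*f_s,\qquad f_s(z)=e^{ds/4}f(e^{s/4}z).
\]
This formula yields strong continuity, the identities for $\Pi$, and the estimate for $s\le1$. Let $s\ge1$ and $\int f=0$, and let $K$ be a derivative of $G_{1-e^{-s}}$ of order at most two. These kernels are bounded in the Schwartz class, and
\[
K*f_s(y)=\int\big(K(y-z)-K(y)\big)f_s(z)\,dz .
\]
For $|z|\le\jy/2$ the bracket is at most $C|z|\jy^{-10}$, and $\int|z||f_s|\le Ce^{-s/4}\|f\|_Y$. For $|z|>\jy/2$ we have $|f_s(z)|\le e^{(d-10)s/4}|z|^{-10}\|f\|_Y$. Each region contributes at most $Ce^{-s/4}\jy^{-10}\|f\|_Y$.
\end{proof}

\subsection{A Few Classical Results}
\begin{lemma}\label{local}
A smooth gradient datum with $\|u_0\|_{L^\infty}\le L$, $L\ge1$, has a smooth solution on $[0,cL^{-4/3}]$ that is bounded by $CL$. A bounded solution of \eqref{duhamel} is unique and is smooth after its initial time. It is smooth up to that time if its datum is smooth. If $d=2$, $h\le1$ and a smooth solution satisfies $\|u\|_{L^2}\le L$ on $[t-h,t]$, then $\|u(t)\|_{L^\infty}\le C_Lh^{-1/4}$.
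\end{lemma}
\begin{proof}
By \eqref{smooth}, the bilinear term of \eqref{duhamel} has norm at most $CT^{3/4}$ on $L^\infty L^\infty$ for $T\le1$. This gives existence and uniqueness, and smoothness follows by the usual parabolic bootstrap. For the last claim, \eqref{duhamel} with the kernel $(t-s)^{-5/8}$ gives $\|u\|_{L^4}\le C_Lh^{-1/8}$ on $[t-h/2,t]$. A second application, with the kernel $(t-s)^{-1/2}$, gives the bound in $L^\infty$.
\end{proof}

\begin{lemma}[{see \cite[Lemma 7.1.1]{He}}]\label{gron}
Let $a,g\ge0$ be integrable on $(0,T)$, with $g(t)\le a(t)+C\int_0^t(t-s)^{-1/2}g(s)\,ds$. Then $g(t)\le a(t)+C'\int_0^t(t-s)^{-1/2}a(s)\,ds$, where $C'$ depends only on $C$ and an upper bound for $T$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{ABC} Albritton, D., Bru\'e, E., and Colombo, M. (2023). Gluing non-unique Navier-Stokes solutions. \textit{Ann. PDE} \textbf{9}, 17.

\bibitem{ALL} Ambrose, D.M., Lopes Filho, M.C., and Nussenzveig Lopes, H.J. (2023). Existence and analyticity of solutions of the Kuramoto-Sivashinsky equation with singular data. arXiv:2308.08078.

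\bibitem{AM} Ambrose, D.M., and Mazzucato, A.L. (2021). Global solutions of the two-dimensional Kuramoto-Sivashinsky equation with a linearly growing mode in each direction. \textit{J. Nonlinear Sci.} \textbf{31}, 96.

\bibitem{AMM} Ambrose, D.M., Mazzucato, A.L., and Montalto, R. (2026). Nonlinear instability in the 2D Kuramoto-Sivashinsky equation. arXiv:2607.19887.

\bibitem{BCD} Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011). \textit{Fourier Analysis and Nonlinear Partial Differential Equations.} Springer.

\bibitem{BBT} Bellout, H., Benachour, S., and Titi, E.S. (2003). Finite-time singularity versus global regularity for hyper-viscous Hamilton-Jacobi-like equations. \textit{Nonlinearity} \textbf{16}, 1967--1989.

\bibitem{BSW} Ben-Artzi, M., Souplet, P., and Weissler, F.B. (2002). The local theory for viscous Hamilton-Jacobi equations in Lebesgue spaces. \textit{J. Math. Pures Appl.} \textbf{81}, 343--378.

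\bibitem{BV} Buckmaster, T., and Vicol, V. (2019). Nonuniqueness of weak solutions to the Navier-Stokes equation. \textit{Ann. of Math.} \textbf{189}, 101--144.

\bibitem{CDP} Cheskidov, A., Dai, M., and Palasek, S. (2025). Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier-Stokes equations. arXiv:2511.09556.

\bibitem{CL} Cheskidov, A., and Luo, X. (2022). Sharp nonuniqueness for the Navier-Stokes equations. \textit{Invent. Math.} \textbf{229}, 987--1054.

\bibitem{CS} Cheskidov, A., and Shvydkoy, R. (2010). The regularity of weak solutions of the 3D Navier-Stokes equations in $B^{-1}_{\infty,\infty}$. \textit{Arch. Ration. Mech. Anal.} \textbf{195}, 159--169.

\bibitem{De} Deimling, K. (1985). \textit{Nonlinear Functional Analysis.} Springer.

\bibitem{FJR} Fabes, E.B., Jones, B.F., and Rivi\`ere, N.M. (1972). The initial value problem for the Navier-Stokes equations with data in $L^p$. \textit{Arch. Ration. Mech. Anal.} \textbf{45}, 222--240.

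\bibitem{GW} Galaktionov, V.A., and Williams, J.F. (2004). On very singular similarity solutions of a higher-order semilinear parabolic equation. \textit{Nonlinearity} \textbf{17}, 1075--1099.

\bibitem{HW} Haraux, A., and Weissler, F.B. (1982). Non-uniqueness for a semilinear initial value problem. \textit{Indiana Univ. Math. J.} \textbf{31}, 167--189.

\bibitem{He} Henry, D. (1981). \textit{Geometric Theory of Semilinear Parabolic Equations.} Lecture Notes in Mathematics 840, Springer.

\bibitem{KT} Kuramoto, Y., and Tsuzuki, T. (1975). On the formation of dissipative structures in reaction-diffusion systems. \textit{Prog. Theor. Phys.} \textbf{54}, 687--699.

\bibitem{LRY} Larios, A., Rahman, M.M., and Yamazaki, K. (2022). Regularity criteria for the Kuramoto-Sivashinsky equation in dimensions two and three. \textit{J. Nonlinear Sci.} \textbf{32}. arXiv:2112.07634.

\bibitem{RV} Rahman, M.M., and Verma, D. (2025). Regularity and error estimates in physics-informed neural networks for the Kuramoto-Sivashinsky equation. arXiv:2511.09728.

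\bibitem{ST} Sell, G.R., and Taboada, M. (1992). Local dissipativity and attractors for the Kuramoto-Sivashinsky equation in thin 2D domains. \textit{Nonlinear Anal.} \textbf{18}, 671--687.

\bibitem{Si} Sivashinsky, G.I. (1977). Nonlinear analysis of hydrodynamic instability in laminar flames. I. Derivation of basic equations. \textit{Acta Astronaut.} \textbf{4}, 1177--1206.

\bibitem{Ta} Tadmor, E. (1986). The well-posedness of the Kuramoto-Sivashinsky equation. \textit{SIAM J. Math. Anal.} \textbf{17}, 884--893.

\bibitem{To} Torebek, B.T. (2026). Nonuniqueness and failure of positivity preservation for doubly critical semilinear heat equations. arXiv:2610.40315.
\end{thebibliography}
\end{document}
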